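# Horizon-free bandit classification when small sets expand

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit classifier is only told whether its response was right. With $K$ classes separated by a relative margin $\gamma$, the known efficient algorithms have mistake bounds that either grow like $\sqrt T$ or are superpolynomial in $(K,1/\gamma)$. We remove both defects for i.i.d. observations whose small sets expand: every set of mass at most $b$ gains a fraction $\phi$ of its mass when enlarged by $\gamma/6$. Finite mixtures of log-concave laws, or of Lipschitz images of Gaussians, have this property in every dimension.

Under this condition, (i) a parameter-free Perceptron makes at most $8\max\{1/\phi,K/b\}/\gamma^2$ expected mistakes, whatever the horizon. This follows from a general reduction to full information. Up to an additive term, the reduction costs a factor $O(1/\phi)$, which is optimal for general hypothesis classes when $1/\phi\le K$. (ii) Under persistent feedback noise with known rates, a tuned first-order method keeps both its expected regret and its expected number of stored vectors bounded. (iii) For separable classes that touch in $\mathbb R^d$, a weighted form of expansion gives a polynomial-time learner whose mistakes are logarithmic in the inverse of the smallest observed margin.

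**Keywords:** Contextual bandits, Mistake bounds, Isoperimetry, Label noise, Kernel methods

## 1. Introduction

In bandit classification, a hit reveals the label of an observation, while a miss only excludes one label (see Kakade et al. (2008)). A greedy learner thus receives labels exactly where it is already right. The usual remedy is to answer at random on a fraction of the rounds. This pays for exploration on all observations in order to repair a few, and leads to $\sqrt T$ mistakes even on separable data.

Zhong and Daucé (2016) observed that their Bandit Passive-Aggressive algorithm learns about as well without exploration, and suggested a geometric reason. A convex class that contains both well-classified and misclassified points also contains points in between. These have a small margin, and an aggressive learner updates on them. Their argument concerns a final classifier whose loss vanishes on the whole class, and gives no mistake bound. Convexity of the supports cannot be enough by itself, since every linearly separable dataset lies in disjoint convex sets. What is needed is that the points in between carry enough *mass*.

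We show that the right hypothesis for this argument is expansion of small sets, a property of the unlabelled law alone. A small error set is then surrounded by informative hits, and a large one is found by a few random responses. For i.i.d. observations satisfying this hypothesis, we obtain the following results.

- Any full-information learner that updates near its own errors, and does so at most $N$ times, becomes a bandit learner with a horizon-free mistake bound (Theorem 1). The leading term $N/\phi$ cannot be improved for general hypothesis classes when $1/\phi\le K$ (Theorem 2).
- Under a relative margin, a linear-time, kernelizable algorithm makes a finite and polynomial expected number of mistakes (Theorem 3).
- The same remains true when the feedback is randomly corrupted forever, provided the noise rates and the problem parameters are known (Theorem 4).
- In finite dimension, a margin-weighted expansion removes the need for a uniform margin (Theorem 5).

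Whether an efficient algorithm has a polynomial mistake bound on *arbitrary* separable sequences is a different question, which we do not settle.

## 2. Outlook

### 2.1. One-bit feedback

The observations $x_1,x_2,\dots$ are i.i.d. with law $\mu$ on a separable metric space $\mathcal X$. Each $x$ has a label $y(x)\in\{1,\dots,K\}$, with $K\ge2$. The learner reads $x_t$, responds $\tilde y_t$, and receives $f_t=\mathbf 1\{\tilde y_t=y(x_t)\}$. We count every wrong response, including exploratory ones:
$$M_T=\sum_{t\le T}\mathbf 1\{\tilde y_t\ne y(x_t)\}.$$
The *error set* of a classifier $h$ is $\{x\in\mathcal X:h(x)\neq y(x)\}$. The letter $C$ denotes absolute constants.

### 2.2. Linear models

For linear models, $\mathcal X$ lies in the unit ball of a Hilbert space, and $W=(w_1,\dots,w_K)$ has norm $\|W\|^2=\sum_k\|w_k\|^2$. Let $X^k$ carry $x$ in block $k$ and zeros elsewhere. With a fixed tie-breaking rule, set
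$$h_W(x)=\arg\max_k\langle w_k,x\rangle,\qquad Z_W(x,k)=X^k-X^j,\qquad m_W(x,k)=\langle W,Z_W(x,k)\rangle,$$
where $j$ is the best-scoring label other than $k$. The function $m_W(\cdot,k)$ is $\sqrt2\|W\|$-Lipschitz.

The data have *relative margin* $\gamma$ if some $U$ with $\|U\|\le1$ satisfies $m_U(x,y(x))\ge\gamma$ on $\mathcal X$. Points of different classes are then at least $\sqrt2\gamma$ apart.

### 2.3. Known bounds

*Unlimited computation.* On arbitrary sequences, one-bit feedback multiplies the optimal mistake bound by about $K$ in the worst case (see Auer and Long (1999), Daniely and Helbertal (2013), Filmus et al. (2024)). The general reductions achieving this take exponential time.

*Efficient algorithms.* Under a relative margin, the Banditron and its successors guarantee about $\sqrt T$ mistakes (see Kakade et al. (2008), Beygelzimer et al. (2017), Foster et al. (2018), van der Hoeven (2020)). Beygelzimer et al. (2019) obtain the finite bound
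$$2^{\tilde O(\min\{K\log^2(1/\gamma),\ \sqrt{1/\gamma}\,\log K\})},$$
and $O(K/\gamma^2)$ under the stronger one-versus-all margin. These results hold for arbitrary sequences, whereas ours use the law of the data. Greedy policies are also known to work in linear reward models with diverse or perturbed contexts (see Kannan et al. (2018), Bastani et al. (2021)).

*Noise.* With corrupted feedback, Agarwal and Manwani (2021) give bounds that grow as powers of $T$. Even with two classes and full information, statistical-query lower bounds suggest that efficient distribution-free learning with a margin and random label noise needs a sample size quadratic in the inverse accuracy (see Diakonikolas et al. (2023)).

### 2.4. From convexity to expansion

For $A\subset\mathcal X$, let $A^r=\{x\in\mathcal X:\operatorname{dist}(x,A)<r\}$.

**Definition 1.** Let $r>0$ and $\phi,b\in(0,1]$. The law $\mu$ is *$(r,\phi,b)$-expanding* if
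$$\mu(A^r\setminus A)\ge\phi\,\mu(A)\qquad\text{whenever }\mu(A)\le b. \tag{1}$$
We write $\Lambda=\max\{1/\phi,\ K/b\}$.

Since only small sets are constrained, a class may be non-convex and have several pieces. Section 4 gives examples.

Expansion assumptions come from the analysis of co-training and self-training, where they bound the error through a measure of inconsistency on unlabelled data (see Balcan et al. (2004), Wei et al. (2021)). The use of a thin band around the current boundary comes from margin-based active learning (see Balcan and Long (2013)). Here, the correct side of that band is labelled by the greedy responses themselves, at no cost.

## 3. Our approach

### 3.1. Probing after a miss

**Definition 2.** A full-information learner holds a classifier from a family $\mathcal H$. Given a correctly labelled point, it either stays unchanged or *updates*. It is *$r$-aggressive with budget $N$* if:

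- it updates on every point of $A^r$, where $A$ is its current error set;
- it updates at most $N$ times on any correctly labelled sequence from $\mathcal X$.

Section 3.2 gives a linear example. More generally, take any conservative learner whose mistake bound survives $r$-perturbations of the inputs. It becomes $r$-aggressive if it is fed a misclassified point of the $r$-ball around each example, whenever one exists. This use of an attack oracle is due to Montasser et al. (2021).

> **Algorithm 1. Probe after a miss**
>
> For $t=1,2,\dots$:
> 1. Read $x_t$.
> 2. If the previous round was a greedy miss, draw $\tilde y_t$ uniformly (a *probe*). Otherwise respond $\tilde y_t=h(x_t)$ (a *greedy* round).
> 3. If $f_t=1$, give $(x_t,\tilde y_t)$ to the full-information learner.
>
> *Replay option.* Store the probe hits. After each round, feed back misclassified stored points until none remains.

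Each replayed point causes an update, so there are at most $N$ replays in all.

Let $n_b$ be the expected number of i.i.d. labelled examples after which every consistent member of $\mathcal H$ has error at most $b$. If the error sets have VC dimension at most $D\ge1$, then $n_b\le CD\log(2/b)/b$ (see Blumer et al. (1989)).

**Theorem 1.** *Run Algorithm 1 on i.i.d. observations, with an $r$-aggressive learner of budget $N$.*

*(a) If $\mu$ is $(r,\phi,b)$-expanding, then $\mathbb E M_T\le2\Lambda N$ for every $T$.*

*(b) If $\mu$ is $(r,\phi,b)$-expanding and replay is used, then also*
$$\mathbb E M_T\le\frac{2N}{\phi}+2Kn_b.$$

*(c) For every $\mu$, expanding or not, $\mathbb E M_T\le4\sqrt{KNT}$.*

(proof in Appendix A)

The algorithm uses none of $\phi$, $b$ and $T$. In (b), the number of labels no longer multiplies the budget $N$. It only multiplies the cost of reaching the fixed accuracy $b$. The factor that replaces it is necessary.

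**Theorem 2.** *Let $K\ge2$, $N\ge1$, $\phi\in(0,1]$ and $b=1/(2K)$. There is a finite family of $(3/2,\phi,b)$-expanding problems, with a common $3/2$-aggressive learner of budget $N$ and with $n_b=0$, such that every bandit algorithm satisfies, on one of them,*
$$\lim_{T\to\infty}\mathbb E M_T\ge\frac N{16}\min\{K,1/\phi\}.$$

(proof in Appendix B)

### 3.2. Linear separability

Take the classical Perceptron with margin as the full-information learner. It starts from $W=0$ and, given $(x,y)$, performs
$$W\leftarrow W+Z_W(x,y)\qquad\text{if }m_W(x,y)<1. \tag{2}$$

**Theorem 3.** *Suppose the i.i.d. data have relative margin $\gamma$. Algorithm 1 with update (2) and no replay makes at most $4/\gamma^2$ updates, and $\mathbb EM_T\le8\sqrt{KT}/\gamma$. If $\mu$ is also $(\gamma/6,\phi,b)$-expanding, then for every $T$,*
$$\mathbb E M_T\le\frac8{\gamma^2}\max\Big\{\frac1\phi,\frac Kb\Big\}.$$

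(proof in Appendix C)

This algorithm has no parameter. In $\mathbb R^d$ it needs $O(Kd)$ memory and time per round. On expanding data, it almost surely stops both erring and probing after finitely many rounds.

### 3.3. Stationary noise

Suppose now that, given the past, the observation and the response, the feedback is a Bernoulli variable with
$$P(f_t=1)=\begin{cases}p_1&\text{if }\tilde y_t=y(x_t),\\ p_0&\text{otherwise,}\end{cases}\qquad \Delta=p_1-p_0>0. \tag{3}$$
This covers flipped feedback bits, as well as labels replaced by uniform ones at a fixed rate. The Bayes classifier is $y(\cdot)$, and the expected regret against it is $\Delta\,\mathbb EM_T$.

We use the standard unbiased estimate $\hat f_t=(f_t-p_0)/\Delta$ of the true hit (see Natarajan et al. (2013)). Two difficulties remain. Reported misses never stop, so they cannot trigger probes directly. Noisy updates can also undo what has been learned. Algorithm 2 therefore probes and updates only after a small margin or an excess of reported misses. As in Bubeck et al. (2013), knowing the optimal reward makes it possible to stop exploring.

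> **Algorithm 2. Noise-tolerant version**
>
> Parameters: $B=2/\gamma$, $\ \theta=1/(b\Delta^2)$, $\ \eta=\Delta^2/(48\Lambda)$.
>
> Set $W\leftarrow0$ and repeat the following *episode*.
> 1. Set $S\leftarrow0$. Respond $\tilde y_t=h_W(x_t)$ and add $1-\hat f_t-b/2$ to $S$. Repeat until a round has $m_W(x_t,\tilde y_t)<1$ or ends with $S\ge\theta$.
> 2. For that last round, set $D_1=\hat f_t\,Z_W(x_t,\tilde y_t)\,\mathbf 1\{m_W(x_t,\tilde y_t)<1\}$.
> 3. On the next round, draw $\tilde y_t$ uniformly and set $D_2=\hat f_t\,Z_W(x_t,\tilde y_t)\,\mathbf 1\{\tilde y_t\ne h_W(x_t)\}$.
> 4. Replace $W$ by the projection of $W+\eta(D_1+D_2)$ on the ball of radius $B$.

**Theorem 4.** *Suppose the i.i.d. data have relative margin $\gamma$, the law $\mu$ is $(\gamma/6,\phi,b)$-expanding, and the feedback follows (3). Given $\gamma,\phi,b,p_0,p_1$, Algorithm 2 satisfies, for every $T$,*
$$\mathbb E M_T\le\frac{C\Lambda^2}{b\,\gamma^2\Delta^4}.$$
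*Its expected number of updates over the infinite stream is at most $C\Lambda^2/(\gamma^2\Delta^2)$.*

(proof in Appendix D)

The classifier thus stays sparse although the noise never stops. By comparison, the number of support vectors of a support vector machine grows linearly under label noise (see Steinwart (2003)).

### 3.4. Vanishing margin

We return to exact feedback and let the classes touch. Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$, and suppose only that some $U$ with $\|U\|\le1$ has
$$\gamma(x):=m_U(x,y(x))>0\quad\text{on }\mathcal X.$$
Expansion is now measured in units of this local margin. We say that $\mu$ is *weighted $(\phi,b)$-expanding*, with $\phi,b\in(0,1]$, if every locally Lipschitz $g:\mathcal X\to[0,1]$ with $\mu(g>0)\le b$ satisfies
$$\phi\,\mu(g=1)\le\int\gamma\,|\nabla g|\,d\mu. \tag{4}$$
Here $|\nabla g|(x)=\limsup_{x'\to x}|g(x')-g(x)|/\|x'-x\|$, taken within $\mathcal X$.

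The learner keeps a log-concave density $p$ on $\mathbb R^{Kd}$, as in centroid cutting-plane methods (see Bertsimas and Vempala (2004)). Let $\kappa=1/100$, and let $s(Z)$ be the standard deviation of $\langle V,Z\rangle$ for $V\sim p$. The learner also keeps a point $W$ with $p(W)>0$ and a norm $\sigma$ such that, for all $Z$,
$$s(Z)\le\sigma(Z)\le2s(Z),\qquad|\langle W-\mathbb E_pV,Z\rangle|\le\kappa\sigma(Z). \tag{5}$$

> **Algorithm 3. Cut and tilt**
>
> Start with $p$ uniform on the ball of radius 2. Choose responses as in Algorithm 1, with $h=h_W$. After a hit on $(x,k)$, put $Z_j=X^k-X^j$ for $j\neq k$.
> 1. If the round was a probe, multiply $p(V)$ by $\mathbf 1\{\langle V,Z_j\rangle>0\text{ for all }j\ne k\}$.
> 2. If it was greedy and some $j$ has $\langle W,Z_j\rangle<\kappa\sigma(Z_j)$, take such a $j$ with the smallest $\sigma(Z_j)$. Multiply $p(V)$ by
> $$\mathbf 1\{\langle V,Z_j\rangle>0\}\,\exp\big(\kappa\langle V,Z_j\rangle/\sigma(Z_j)\big).$$
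> 3. If $p$ has changed, normalize it and refresh $(W,\sigma)$.

The exponential factor handles an error set that is much deeper than the band of informative hits. In that case the true margin on the band is large compared with $\sigma$, so each hit moves correspondingly more weight toward $U$.

**Theorem 5.** *Suppose the i.i.d. data are separable as above and $\mu$ is weighted $(\phi,b)$-expanding. Let $\gamma_T=\min_{t\le T}\gamma(x_t)$. Algorithm 3 satisfies*
$$\mathbb EM_T\le\frac{CKd}{\phi}\,\mathbb E\log\frac4{\gamma_T}+\frac{CK^2d\,\log K\,\log(2/b)}{b}.$$

(proof in Appendix E)

The density $p$ is the exponential of a linear form on a ball cut by halfspaces. The proof shows that this body contains a ball of radius $\gamma_T/2$, and that the form has norm polynomial in $K$, $d$ and $1/\gamma_T$. Log-concave sampling (see Lovász and Vempala (2006)) therefore provides (5) with probability $1-T^{-2}$, using $\mathrm{poly}(K,d,T,\log(4/\gamma_T))$ arithmetic operations. Sampling failures add at most 2 to the expected number of mistakes.

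### 3.5. Kernel extension

Theorems 3 and 4 do not involve the dimension, and their algorithms only use inner products. They therefore apply to any kernel with $\mathcal K(x,x)\le1$, with the margin and the expansion measured in feature space. Each update stores at most two prototypes.

For the Laplacian kernel $\exp(-\|x-x'\|/\rho)$, the squared feature distance is at most $2\|x-x'\|/\rho$. It is thus enough that the law be $(\rho\gamma^2/72,\phi,b)$-expanding in the input space.

## 4. Examples

Let $\mu=\sum_i\pi_i\nu_i$ be a finite mixture with all weights at least $\pi$. The learner is not told the components.

### 4.1. Classes with a margin

If $\nu$ has Cheeger constant $\psi$, then $\nu(A^r)\ge\min\{1/2,e^{\psi r}\nu(A)\}$ (see Bobkov and Houdré (1997)). Suppose every component has Cheeger constant at least $\psi$.

If $\mu(A)\le\pi/4$, then $\nu_i(A)\le1/4$ for each $i$, so $\nu_i(A^r\setminus A)\ge\min\{1,\psi r\}\,\nu_i(A)$. Summing over $i$ shows that $\mu$ is $(r,\min\{1,\psi r\},\pi/4)$-expanding. With relative margin $\gamma$, Theorem 3 gives the following bounds.

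| Components, in the unit ball | Cheeger constant | Expected mistakes |
|---|---|---|
| Log-concave (see Kannan et al. (1995)) | $\ge1/C$ | $O\big(\gamma^{-3}+K/(\pi\gamma^2)\big)$ |
| $L$-Lipschitz images of a standard Gaussian | $\ge1/(CL)$ | $O\big(L\gamma^{-3}+K/(\pi\gamma^2)\big)$ |

The first row includes uniform laws on convex classes, which need not be one-versus-all separable. The second follows from Gaussian isoperimetry. It covers non-convex classes produced by Lipschitz generators, with any latent dimension.

### 4.2. Classes that touch

**Proposition 1.** *In the setting of Section 3.4, suppose each component is log-concave, lies in a single class, and gives $\gamma(x)$ a median of at least $\bar\gamma$. Take $\mathcal X$ to be the union of the relative interiors of their supports. Then $\mu$ is weighted $(\bar\gamma/8,\pi/4)$-expanding, and*
$$\mathbb E\log(4/\gamma_T)\le C\log(2KT/\bar\gamma).$$

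(proof in Appendix F)

Convexity is not needed for (4). Let $\nu$ be uniform on a John domain $\Omega$ inside class $k$, for instance a connected Lipschitz domain. The improved Poincaré inequality (see Hurri-Syrjänen (1994)) states that
$$\int\Big|g-\int g\,d\nu\Big|\,d\nu\le C_\Omega\int\operatorname{dist}(x,\partial\Omega)\,|\nabla g|\,d\nu.$$
Moreover $\gamma(x)\ge\operatorname{dist}(x,\partial\Omega)\min_{j\ne k}\|u_k-u_j\|$. Finite mixtures of such laws therefore satisfy (4), with $b=\pi/2$ and a positive $\phi$ that depends on the domains and on $U$.

## 5. Conclusion

On i.i.d. data whose small sets expand, the correct responses of an aggressive learner contain enough information to repair its rare errors. Random responses are needed only against frequent errors. With a margin, this gives finite mistake bounds in linear time, also under feedback noise of known rates. For touching classes in finite dimension, weighted expansion gives logarithmic bounds.

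Our lower bound concerns general hypothesis classes, and we do not claim that the polynomial factors in Theorems 3 to 5 are optimal. Our algorithms also differ from the one-versus-all algorithm of Zhong and Daucé, so we prove no guarantee for its purely greedy version. Unknown or observation-dependent noise rates are not covered.

## Appendix A. Proof of Theorem 1

*Proof.* Every probe follows a greedy miss, so $M_T$ is at most twice the number of greedy misses. Extend the run by one round if a probe is pending.

Consider a greedy round $t$, with current error set $A$ and $e_t=\mu(A)$. Let $u_t$ indicate an update in that round or in the probe it triggers. These blocks of rounds are disjoint, so $\sum_tu_t\le N$. Write $\mathbb E_t$ for expectation given the past.

A point of $A^r\setminus A$ is a hit and causes an update. Hence
$$\mathbb E_tu_t\ge\mu(A^r\setminus A). \tag{A.1}$$
A miss has probability $e_t$ and leaves the learner unchanged. The next observation then lies in $A$, and has its label guessed, with probability $e_t/K$. Hence
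$$\mathbb E_tu_t\ge e_t^2/K. \tag{A.2}$$

(a) Use (A.1) and (1) when $e_t\le b$, and (A.2) otherwise. In both cases $e_t\le\Lambda\,\mathbb E_tu_t$. Summing over greedy rounds bounds the expected number of greedy misses by $\Lambda N$.

(b) Draw in advance the observations and responses of an infinite sequence of probes. Each is a hit with probability $1/K$, independently of its observation. The observations at successive hits are thus i.i.d. with law $\mu$, and independent of the waiting times.

Let $n^*$ be the number of these hits after which every consistent member of $\mathcal H$ has error at most $b$. Reaching it takes $K\,\mathbb En^*=Kn_b$ probes on average, and each earlier greedy miss triggers one of these probes. Afterwards, replay ensures $e_t\le b$, so $e_t\le\mathbb E_tu_t/\phi$. The expected number of later greedy misses is at most $N/\phi$.

(c) By (A.2), $\mathbb E\sum_te_t^2\le KN$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_te_t\le\sqrt{KNT}$. ∎

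## Appendix B. Proof of Theorem 2

*Proof.* Consider the graph with vertices $a_k$, $v_i$ and $q_{ik}$, for $i\le N$ and $k\le K$. Join $q_{ik}$ to $v_i$ and to $a_k$ by edges of length 1, and use the graph metric. The points $a_k$ and $q_{ik}$ have label $k$. The label $y_i$ of $v_i$ is uniform, independently over $i$.

Let $\varepsilon=1/(8KN)$. Give mass $\varepsilon$ to each $v_i$ and mass $\phi\varepsilon$ to each $q_{i,y_i}$. Share the rest equally among the $a_k$, each of which then has mass greater than $b$. Let $\mathcal X$ be the support, and $r=3/2$.

A set $A\subset\mathcal X$ of mass at most $b$ contains no $a_k$. If it contains some $q_{i,y_i}$, then $A^r\setminus A$ contains $a_{y_i}$, whose mass exceeds $\mu(A)$. Otherwise $\mu(A^r\setminus A)=\phi\mu(A)$. So (1) holds.

The full-information learner knows the labels of the $a_k$ and $q_{ik}$. It records $y_i$ when it first receives $v_i$ or $q_{i,y_i}$. It is $r$-aggressive with budget $N$. All its classifiers have error at most $N\varepsilon\le b$, so $n_b=0$.

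Put $m=\max\{1,\lfloor\min\{K,1/\phi\}/2\rfloor\}$. With probability $(1+\phi)^{-m}\ge1/2$, independently of $y_i$, the first $m$ visits to $\{v_i,q_{i,y_i}\}$ all fall on $v_i$. During this period the bandit algorithm learns about $y_i$ only through its guesses on $v_i$. All $m$ guesses are therefore wrong with conditional probability at least $1-m/K\ge1/2$.

Averaged over the labels, the expected number of mistakes is at least $Nm/4\ge N\min\{K,1/\phi\}/16$. Some choice of labels does at least as badly. ∎

## Appendix C. Proof of Theorem 3

*Proof.* Each update adds at least $\gamma$ to $\langle W,U\rangle$ and at most 4 to $\|W\|^2$. After $n$ updates, $n\gamma\le\|W\|\le2\sqrt n$. Thus $n\le4/\gamma^2$ and $\|W\|\le4/\gamma$ throughout.

Let $x\in\mathcal X$ be within $\gamma/6$ of a misclassified point $x'$. The two have the same label $y$, and $m_W(x',y)\le0$. Therefore
$$m_W(x,y)\le\sqrt2\cdot\frac4\gamma\cdot\frac\gamma6<1.$$
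The learner is $\gamma/6$-aggressive with budget $4/\gamma^2$, and parts (a) and (c) of Theorem 1 apply. ∎

## Appendix D. Proof of Theorem 4

*Proof.* Run the algorithm on an infinite stream, and condition on the past at the start of an episode. Call $\{x:m_W(x,h_W(x))<1\}$ the *band*. Define:

- $e$, the mass of the error set of $h_W$;
- $\beta$, the mass of the correctly classified part of the band;
- $\tau$, the number of greedy rounds in the episode, possibly infinite;
- $P$, the probability that the episode ends.

Put $\Gamma=\beta\,\mathbb E\tau+Pe/K$, with $0\cdot\infty=0$. The expected number of mistakes in the episode is at most $e\,\mathbb E\tau+P$. If the episode never ends, set $D_1=D_2=0$.

*Progress.* Let $V=BU$, so that $\langle V,Z_W(x,y(x))\rangle\ge2$. Then $\langle V-W,Z_W(x,y(x))\rangle\ge1$ on the correct part of the band and on the error set.

The vector $D_1$ is the sum, over the greedy rounds of the episode, of $\hat f_tZ_W(x_t,\tilde y_t)$ times the indicator of the band, since at most one term is non-zero. The conditional mean of $\hat f_t$ is $\mathbf 1\{\tilde y_t=y(x_t)\}$. Consequently
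$$\mathbb E\langle V-W,D_1\rangle\ge\beta\,\mathbb E\tau,\qquad\mathbb E\langle V-W,D_2\rangle\ge Pe/K.$$
Also $\|D_1+D_2\|^2\le8/\Delta^2$, and the projection does not increase the distance to $V$. The next iterate $W'$ therefore satisfies
$$\mathbb E\|W'-V\|^2\le\|W-V\|^2-2\eta\Gamma+8\eta^2P/\Delta^2. \tag{D.1}$$

*Case $e>b$.* The increments of $S$ have mean $e-b/2\ge e/2$ and are at most $1/\Delta\le\theta$. So $S\le2\theta$ throughout the episode, and Wald's identity gives $e\,\mathbb E\tau\le4\theta$. Hence $P=1$ and $\Gamma\ge b/K\ge1/\Lambda$.

*Case $e\le b$.* As in Appendix C, every correctly classified point within $\gamma/6$ of an error lies in the band. Thus $\beta\ge\phi e$ and $e\,\mathbb E\tau\le\Lambda\Gamma$. The episode ends in the band with probability at most $(\beta+e)\mathbb E\tau\le2\Lambda\Gamma$.

It remains to bound the probability that $S$ reaches $\theta$. The variables $\xi_t=\mathbf 1\{\tilde y_t=y(x_t)\}-\hat f_t$ are conditionally centred, with conditional range $1/\Delta$. By Hoeffding's lemma, $\exp\big(4b\Delta^2\sum(\xi_t-b/2)\big)$ is a supermartingale. So $\sum(\xi_t-b/2)$ ever reaches $\theta$ with probability at most $e^{-4}\le1/2$. This sum equals $S$ until the first wrong response, and a wrong greedy response occurs with probability at most $e\,\mathbb E\tau\le\Lambda\Gamma$.

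In both cases we have shown
$$P\le\tfrac12+3\Lambda\Gamma,\qquad e\,\mathbb E\tau\le\Lambda\Gamma+4\theta P. \tag{D.2}$$

*Summation.* Among the first $n$ episodes, let $Q$ be the expected number that end, and $G$ the expected sum of $\Gamma$ over those that start. At most $Q+1$ start in expectation. By (D.2), $Q\le(Q+1)/2+3\Lambda G$, that is,
$$Q\le1+6\Lambda G.$$
Telescoping (D.1) and using $\eta=\Delta^2/(48\Lambda)$ gives
$$2\eta G\le B^2+\frac{8\eta^2}{\Delta^2}(1+6\Lambda G)=B^2+\frac{8\eta^2}{\Delta^2}+\eta G.$$
Thus $G\le C\Lambda/(\gamma^2\Delta^2)$ and $Q\le C\Lambda^2/(\gamma^2\Delta^2)$, uniformly in $n$. By (D.2), the expected number of mistakes is at most $\Lambda G+(4\theta+1)Q$. Letting $n\to\infty$ proves both claims. ∎

## Appendix E. Proof of Theorem 5

We use three facts about a real log-concave variable $Y$ with standard deviation $s$ (see Lovász and Vempala (2007)):

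- its density is at most $1/s$;
- $P(Y>\mathbb EY)\le1-1/e$;
- $P(|Y-\mathbb EY|>ts)\le e^{1-t}$.

*Proof.* When step 2 is executed with the vector $Z$, define the *gain* of the round as $G_t=1+\langle U,Z\rangle/\sigma(Z)$. On other rounds put $G_t=0$.

*The total gain is bounded.* In step 2, let $Y=\langle V,Z\rangle/\sigma(Z)$ with $V\sim p$. By (5), its mean is at most $2\kappa$ and its standard deviation lies in $[1/2,1]$. The normalizing constant is therefore at most
$$P(Y>0)+\mathbb Ee^{\kappa Y_+}-1\ \le\ 1-\frac1e+4\kappa+\frac{e^{\kappa(1+2\kappa)}}{1-\kappa}-1\ <\ \frac34\ <\ e^{-\kappa}.$$

Let $\mathcal B$ be the ball of radius $\gamma_T/2$ around $U$. It lies in the initial ball and survives every cut. At each $V\in\mathcal B$, step 1 does not decrease $\log p(V)$, and step 2 increases it by at least $\kappa(1+\langle V,Z\rangle/\sigma(Z))$. Integrating the final density over $\mathcal B$ and applying Jensen's inequality gives
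$$1\ge(\gamma_T/4)^{Kd}\exp\Big(\kappa\sum_tG_t\Big).$$
Hence, on every run,
$$\sum_{t\le T}G_t\le\frac{Kd}\kappa\log\frac4{\gamma_T}. \tag{E.1}$$
Since $\|Z\|/\sigma(Z)\le\sqrt2\,G_t/\gamma_T$, this also bounds the linear form in the exponent of $p$.

*A small error forces a gain.* Consider a greedy round whose error set has mass $e_t\le b/2$. We claim that
$$e_t\le\frac{12}{\kappa\phi}\,\mathbb E_tG_t. \tag{E.2}$$
If step 2 has probability greater than $b/2$, this is immediate. Assume otherwise.

For $j\neq y(x)$, let $Z_j(x)=X^{y(x)}-X^j$, and define
$$q(x)=\min_{j\ne y(x)}\frac{\langle W,Z_j(x)\rangle}{\kappa\,\sigma(Z_j(x))},\qquad g=\min\{1,(2-4q)_+\}.$$
Because $\gamma(x)>0$, the label is locally constant and $x\neq0$. So $g$ is locally Lipschitz. It equals 1 on the error set. Any other point with $g>0$ triggers step 2, so $\mu(g>0)\le b$.

The gradient of $g$ vanishes unless $q\in[1/4,1/2]$. At such a point the response is correct and step 2 is executed, say with index $j^*$. Locally, $\langle W,Z_j\rangle$ is $2\sqrt2$-Lipschitz. Since $\sigma(Z)\le4\|Z\|$, the function $\sigma(Z_j)$ is $4\sqrt2$-Lipschitz. For each $j$ attaining the minimum in $q$,
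$$\Big|\nabla\frac{\langle W,Z_j\rangle}{\sigma(Z_j)}\Big|\le\frac{2\sqrt2\,(1+\kappa)}{\sigma(Z_j)}\le\frac3{\sigma(Z_{j^*})}.$$
As $\gamma(x)\le\langle U,Z_{j^*}\rangle$, we get $\gamma|\nabla g|\le12G_t/\kappa$. Inequality (4) now gives (E.2).

*Counting mistakes.* Since $p(W)>0$, the classifier $h_W$ is consistent with all probe hits. As in Theorem 1(b), at most $Kn_{b/2}$ greedy misses occur in expectation before these hits force $e_t\le b/2$. The later ones are bounded by (E.1) and (E.2).

Finally, the errors of $h_W$ on $n\ge d$ points are determined by the signs of at most $nK$ linear forms on $\mathbb R^{Kd}$. These have at most $(Cn/d)^{Kd}$ sign patterns. The error sets thus have VC dimension at most $CKd\log K$, which bounds $n_{b/2}$. Probes at most double the total. ∎

## Appendix F. Proof of Proposition 1

We use the localization principle (see Kannan et al. (1995), Fradelizi and Guédon (2004)). Let $f_1,f_2,f_3$ be non-negative continuous functions on a compact convex set. Suppose that $\int f_1\,d\nu\int f_2\,d\nu\le\int f_3\,d\nu$ for all point masses in the set, and for all probability measures with a log-affine density on one of its segments. Then the inequality holds for every log-concave probability measure on the set.

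*Proof.* Fix a component $\nu$. On its support, $\gamma$ is non-negative and concave. We first show that, for locally Lipschitz $g$ with values in $[0,1]$,
$$\int(2g-1)_+\,d\nu\int(1-2g)_+\,\gamma\,d\nu\le2\int\gamma\,|\nabla g|\,d\nu. \tag{F.1}$$
Exhaust the relative interior of the support by compact convex sets and mollify $g$. This reduces the claim to smooth $g$ on such a set, where localization applies. For a point mass, the left side is zero.

Consider a segment $[0,\ell]$, with $\ell\le2$, carrying a log-affine density $f$ with distribution function $F$. We have
$$F(s)(1-F(s))\le f(s)\min\{s,\ell-s\}.$$
Indeed, if $f$ is non-decreasing then $F(s)\le sf(s)$. If $f(s)=f(0)e^{-\lambda s}$ with $\lambda>0$, then $F(s)\le sf(0)$ and $1-F(s)\le e^{-\lambda s}$. Reflection gives the bound with $\ell-s$.

Let $\gamma^*$ be the maximum of $\gamma$ on the segment. Concavity gives $\gamma^*\min\{s,\ell-s\}\le2\gamma(s)$. Also $(2g(s)-1)_+(1-2g(s'))_+\le(g(s)-g(s'))_+$. The left side of (F.1) is therefore at most
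$$\gamma^*\iint_{s<s'}|g(s)-g(s')|\,f(s)f(s')\,ds\,ds'\le\gamma^*\int|g'|\,F(1-F)\,ds\le2\int\gamma\,|g'|\,f\,ds.$$
This proves (F.1).

If $\mu(g>0)\le\pi/4$, then $\nu(g>0)\le1/4$. The set $\{g=0,\ \gamma\ge\bar\gamma\}$ thus has $\nu$-mass at least $1/4$, and (F.1) gives
$$\frac{\bar\gamma}8\,\nu(g=1)\le\int\gamma\,|\nabla g|\,d\nu.$$
Summing over the components proves (4).

On a component of class $k$, each $\langle u_k-u_j,x\rangle$ with $j\neq k$ is a non-negative log-concave variable with median at least $\bar\gamma$. It falls below $s\bar\gamma$ with probability at most $Cs$ (see Carbery and Wright (2001)). A union bound gives $P(\gamma_T\le s\bar\gamma)\le CKTs$. Integrating this tail gives the second claim. ∎
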